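# Consistency of Adaptive Prototype Learning Algorithms: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chang, Lin and Lu (2006) showed that the condensed nearest neighbor rule and two adaptive prototype learning algorithms are consistent when the data are bounded and the classes are a positive distance apart. Their proof rests on Vapnik-Chervonenkis theory. We give a short, self-contained proof that needs no concentration inequality, symmetrization, or shatter coefficient. A compactness argument produces one finite partition such that every classifier with a given number of prototypes is constant on each cell, apart from cells of small total probability. Once the training data have visited the cells, zero training error forces a small testing error. The proof covers the full parameter range of the original theorem and yields convergence with probability one.

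**Keywords:** adaptive prototype learning, condensed nearest neighbor rule, consistency, finite partition, multiclass classification

## 1 Introduction

We first review the theorem and the known ways to prove it, and then explain what our proof removes.

### 1.1 Background

A prototype classifier stores a list of labeled points and gives each new object the label of the nearest one. The condensed nearest neighbor (CNN) rule of Hart (1968) builds the list by collecting misclassified samples. Chang et al. (2006) introduced two extensions. Generalized CNN (GCNN) also collects samples that are classified correctly by too small a margin. Linear adaptive prototype learning (LAPL) can, in addition, move prototypes to cluster centers. Their main result is that all three algorithms are consistent under the conditions of boundedness and non-zero separation (Theorems 9, 12 and 14 in their Sections 3 and 4).

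Their proof has a geometric part and a statistical part. The geometric part bounds the number of prototypes by a packing argument. The statistical part shows that a bounded number of prototypes and zero training error imply a small testing error. It combines the inequality of Vapnik and Chervonenkis (1971), a reduction from multiclass to binary classification, and a bound on shatter coefficients (Devroye et al., 1996).

Related tools exist for both parts. Christiansen (2013) bounds the number of CNN prototypes through the perceptron algorithm, and Gunn and Kuncheva (2019) study the Vapnik-Chervonenkis (VC) dimension of prototype classifiers. When all prototypes are samples, sample compression can replace VC theory (Littlestone and Warmuth, 1986; Gottlieb et al., 2014). This handles CNN and GCNN, but it does not apply directly to LAPL, where one prototype may depend on all the samples of a class.

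The shortest earlier route that we know to the whole theorem combines the packing argument with the zero-error form of the VC bound (Blumer et al., 1989). Written out, that route requires a second independent sample, a binomial tail estimate, a random exchange between the two samples, and a count of the ways in which hyperplanes can split a finite set.

### 1.2 Our Contributions

We replace all four of these steps with one lemma on partitions, proved in two paragraphs. It uses only the compactness of a finite-dimensional sphere and the continuity of a measure. After that, the only fact we need about sampling is that an event of positive probability eventually occurs. The argument treats any number of labels at once, and it makes no distinction between samples and cluster centers. It allows atoms, as well as mass on decision boundaries.

Several ingredients are due to others. The separation conditions and the packing argument are those of Chang et al. (2006); we reprove their bound in a single lemma for the three algorithms. Finite partitions are a classical means of proving uniform convergence (Gaenssler and Stute, 1976), as are compactness and the separate treatment of lower-dimensional subspaces (see Ranga Rao, 1962; Elker et al., 1979). The closest result to our lemma is that of Adams and Nobel (2012), who show that such partitions exist for every VC class, using weak limits in $L_2$ and the dual VC dimension. Braverman et al. (2019) obtain related quantitative results for half-spaces using VC theory. Thus the existence of the partition is known. Our contribution is a short direct construction and the resulting proof of the consistency theorem, which invokes none of these results.

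Section 2 contains the statistical part of the proof. Section 3 describes the algorithms and completes the proof. Section 4, which the proof does not need, adds an explicit rate when the absorption margin is positive. Section 5 concludes.

## 2 Finite Partitions and Multiclass Classification

Let the training samples $(\mathbf{x}_1,y_1),(\mathbf{x}_2,y_2),\ldots$ and a test sample $(\mathbf{x},y)$ be independent and identically distributed in $R^d\times\{1,\ldots,m\}$. We write $\mu$ for the distribution of $\mathbf{x}$. The condition of *boundedness* is that $\mu(H)=1$ for some closed ball $H$, whose radius we denote by $R$.

For a classifier $g$, the *testing error* is $L(g)=\Pr\{g(\mathbf{x})\ne y\}$, and the *training error* $\hat L_n(g)$ is the proportion of the first $n$ samples on which $g$ errs. A sequence $\{g_n\}$, with $g_n$ built from the first $n$ samples, is *consistent* if $L(g_n)\to\inf_g L(g)$ in probability. Let $C_{(k)}$ be the collection of nearest-prototype classifiers with at most $k$ prototypes, located anywhere in $R^d$. Ties go to the prototype listed first.

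**Definition 1** *A real function $a$ cuts a set $A$ if the sign of $a$, which is $-1$, $0$ or $1$, is not constant on $A$. For a finite partition $\pi$, we write $\operatorname{cut}(a,\pi)$ for the union of the cells that $a$ cuts.*

Refining $\pi$ can only shrink $\operatorname{cut}(a,\pi)$. The following lemma provides one partition that serves all affine functions.

**Lemma 2** *Let $\eta>0$, and let $E$ be a bounded Borel set contained in a $j$-dimensional affine subspace of $R^d$. Then $E$ has a finite Borel partition $\pi$ such that*

$$\mu(\operatorname{cut}(a,\pi))\le j\eta\quad\text{for every affine function } a.$$

**Proof:** We use induction on $j$. If $j=0$, then $E$ has at most one point and cannot be cut. If $j\ge1$, the induction hypothesis lets us assume that the affine hull of $E$ has dimension exactly $j$. Then $\|a\|_E=\sup_E|a|$ is a norm on the finite-dimensional space of affine functions on this hull, so its unit sphere $S$ is compact. It suffices to treat $a\in S$, because positive scaling preserves signs and the zero function cuts nothing.

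Fix $b\in S$. As $t\downarrow0$, the subset $\{0<|b|<t\}$ of $E$ decreases to the empty set, so its measure is at most $\eta$ for some $t=t_b>0$. Split $E$ into

$$\{b\ge t_b\},\qquad\{b\le -t_b\},\qquad\{0<|b|<t_b\},\qquad\{b=0\}.$$

The last set lies in an affine subspace of dimension $j-1$. Subdivide it by the induction hypothesis, and let $\pi_b$ be the resulting partition of $E$. If $\|a-b\|_E<t_b$, then $a$ is positive on the first set and negative on the second, so

$$\mu(\operatorname{cut}(a,\pi_b))\le\eta+(j-1)\eta=j\eta.$$

Finitely many of the open balls $\{a:\|a-b\|_E<t_b\}$ cover $S$. Take $\pi$ to be the common refinement of their partitions $\pi_b$. □

A prototype classifier decides by comparing distances, and each comparison is the sign of an affine function. This gives the statistical part of the proof.

**Theorem 3** *Under boundedness, the following holds with probability one. For every $k$ and every $\varepsilon>0$, there is an $n_0$ such that $L(g)\le\varepsilon$ whenever $n\ge n_0$, $g\in C_{(k)}$ and $\hat L_n(g)=0$.*

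**Proof:** It is enough to consider a fixed $k$ and a fixed rational $\varepsilon$, since there are countably many such pairs. Apply Lemma 2 to $H$ with $\eta=\varepsilon/(dk^2)$. Call $A\times\{c\}$ a *block* if $A$ is a cell and $c$ is a label. There are finitely many blocks. Hence, with probability one, there is an $n_0$ such that each block of positive probability contains one of the first $n_0$ samples.

Let $n\ge n_0$, $g\in C_{(k)}$ and $\hat L_n(g)=0$. For any two prototypes $\mathbf{p}$ and $\mathbf{q}$ of $g$, the function

$$\mathbf{x}\mapsto\|\mathbf{x}-\mathbf{p}\|^2-\|\mathbf{x}-\mathbf{q}\|^2$$

is affine. The cells cut by at least one of these functions have total measure at most $k^2d\eta=\varepsilon$.

On any other cell $A$, the set of nearest prototypes is constant, and therefore so is $g$. If $A\times\{c\}$ has positive probability, it contains a training sample, so this constant is $c$. Thus the probability that $\mathbf{x}\in A$ and $g(\mathbf{x})\ne y$ is zero. It follows that $L(g)\le\varepsilon$. □

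## 3 Adaptive Prototype Learning Algorithms

It remains to show that the algorithms reach zero training error with a bounded number of prototypes. We state them in a common notation and then treat them together.

### 3.1 CNN, Generalized CNN and Linear Adaptive Prototype Learning

Two labeled points are *homogeneous* if their labels agree and *heterogeneous* if they differ. Let $\delta_n$ be the least distance between heterogeneous points among the first $n$ samples. This sequence is non-increasing, and the condition of *non-zero separation* is that its limit $\delta$ is positive with probability one. If only one label has occurred, then $\delta_n=\infty$ and each algorithm stops at once, with one prototype and zero training error. We describe the other case.

Fix $f\in(0,1]$ and $\rho\in[0,1)$, and put $r=f\delta_n$. For a non-empty set $P$ of labeled prototypes, the *pack* $P_y$ consists of those with label $y$. A sample $(\mathbf{x},y)$ is *absorbed* if

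$$\operatorname{dist}(\mathbf{x},P\setminus P_y)-\operatorname{dist}(\mathbf{x},P_y)>\rho r,\tag{1}$$

where the distance to the empty set is infinite. An absorbed sample is classified correctly. We call $P$ *admissible* if it meets the three separation conditions of Chang et al. (2006):

- **(C1)** Every prototype is at distance at least $r$ from every heterogeneous sample.
- **(C2)** Heterogeneous prototypes are at least $r$ apart.
- **(C3)** Homogeneous prototypes are at least $(1-\rho)r$ apart.

CNN has $f=1$ and $\rho=0$. It starts from one sample and adds misclassified, hence unabsorbed, samples one at a time until none is left.

GCNN has $f=1$. It starts from one sample of each observed label. Each iteration adds one unabsorbed sample for every label that has any, until all samples are absorbed.

LAPL proceeds as follows.

- **H1** *Initiation*: Take the mean of the samples of each observed label as its prototype. Replace each mean that violates (C1) by a sample of the same label. Then do the same, one at a time, with means that violate (C2).
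- **H2** *Absorption Check*: Stop if every sample is absorbed.
- **H3** *Prototype Refreshment*: For each label with unabsorbed samples, add one of them to its pack. Using the enlarged pack as *seeds*, cluster the samples of that label, and take the centers as the new pack. A newly clustered pack that violates (C1) or (C3) reverts to its seeds. Then, while a newly clustered pack is involved in a violation of (C2), one such pack reverts to its seeds. Go to H2.

The rule for selecting samples plays no role below. Of the clustering method, we use only that it returns one center per seed and that each center is a weighted average of samples. This includes $k$-means, where an empty cluster retains its center, and fuzzy $c$-means with any exponent in $(1,\infty)$.

### 3.2 Convergence and Consistency

**Lemma 4** *Suppose that the first $n$ samples lie in $H$ and $0<\delta_n<\infty$. Then CNN, GCNN and LAPL terminate with zero training error. The number of prototypes and the number of iterations are at most*

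$$\left(1+\frac{2R}{(1-\rho)f\delta_n}\right)^d.$$

**Proof:** We show that $P$ is admissible at the start of every iteration. A sample used as a prototype satisfies (C1), because $r\le\delta_n$. It also satisfies (C2) with respect to every prototype that satisfies (C1). Hence the initial sets of CNN and GCNN satisfy (C1) and (C2), and the replacements in H1 remove all violations of these conditions. Initially (C3) is vacuous.

Now let $P$ be admissible, and add unabsorbed samples, at most one per label. By the same observation, (C1) and (C2) persist. So does (C3), because an added sample $(\mathbf{u},y)$ violates (1), and therefore

$$\operatorname{dist}(\mathbf{u},P_y)\ge\operatorname{dist}(\mathbf{u},P\setminus P_y)-\rho r\ge(1-\rho)r,$$

where the last step uses (C1). The enlarged set is thus admissible. In LAPL, any violation after clustering must consequently involve a newly clustered pack. After at most $m$ reversions, H3 therefore ends with an admissible set of the same size as the enlarged set.

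It follows that the prototypes are at least $s=(1-\rho)r$ apart. They lie in $H$, since $H$ is convex. The open balls of radius $s/2$ around them are disjoint and lie in a ball of radius $R+s/2$, so comparing volumes gives $|P|\le(1+2R/s)^d$. Each iteration that does not stop increases $|P|$, so the same bound applies to the number of iterations. The stopping rules give zero training error. □

We can now prove the main theorem.

**Theorem 5** *Let $g_n$ be the classifier built from the first $n$ samples by CNN, by GCNN with $\rho\in[0,1)$, or by LAPL with $f\in(0,1]$ and $\rho\in[0,1)$. Under boundedness and non-zero separation, $L(g_n)\to0$ with probability one. In particular, $\{g_n\}$ is consistent.*

**Proof:** With probability one, all samples lie in $H$, $\delta>0$, and the conclusion of Theorem 3 holds. Fix such a sequence of samples. Since $\delta_n\ge\delta$, Lemma 4 gives a single $k$ such that $g_n\in C_{(k)}$ and $\hat L_n(g_n)=0$ for all $n$. By Theorem 3, $L(g_n)\to0$. Consistency follows because $0\le L(g_n)-\inf_gL(g)\le L(g_n)$. □

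The convention on ties is immaterial when all samples are absorbed. Indeed, if an uncut cell in the proof of Theorem 3 contains an absorbed sample, then all the nearest prototypes throughout that cell carry the sample's label. Also, independence was used only to ensure that each block of positive probability is visited. The same proof therefore applies to stationary ergodic training sequences.

## 4 Algorithms with a Positive Absorption Margin

The partition in Lemma 2 depends on $\mu$. Our proof thus does not reproduce the distribution-free inequality that Chang et al. (2006) use as an intermediate step, or their corollary for a growing number of prototypes. Neither is part of their consistency theorem.

When $\rho>0$, however, any partition into small enough cells gives an explicit rate. The following proof combines the robustness of large-margin classifiers (Xu and Mannor, 2012) with a standard estimate for unvisited cells (Shalev-Shwartz and Ben-David, 2014, Chapter 19).

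**Theorem 6** *In the setting of Theorem 5, suppose that $\rho>0$ and that $\delta\ge\delta_0$ with probability one, for a constant $\delta_0>0$. If $H$ is partitioned into $N$ Borel cells of diameter at most $\rho f\delta_0/2$, then*

$$\mathrm{E}\,L(g_n)\le\frac{mN}{en}.$$

**Proof:** Suppose that the test sample has the same cell and label as a training sample. If only one label has been observed, the test sample is classified correctly. Otherwise, the left side of (1) exceeds $\rho f\delta_0$ at the training sample and varies by at most $\rho f\delta_0$ over the cell. It is therefore positive at the test sample, which is again classified correctly.

An error thus requires the test sample to fall in an unvisited block. A block of probability $p$ contributes at most $p(1-p)^n\le pe^{-np}\le1/(en)$, and there are $mN$ blocks. □

When $\rho=0$, samples may lie arbitrarily close to a decision boundary, so this argument does not apply. Theorem 5 covers that case as well.

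## 5 Conclusion

The consistency of CNN, GCNN and LAPL follows from two elementary facts. The algorithms keep their prototypes apart, so the number of prototypes is bounded. Given such a bound, one finite partition makes every possible classifier constant on each cell, outside cells of small total probability. Together these facts prove the theorem of Chang et al. (2006) under its original hypotheses, with almost sure convergence and without VC theory.
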